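\documentclass[11pt, letterpaper]{article}

\usepackage[margin=1in]{geometry}
\usepackage{mathtools, amssymb, amsthm, booktabs}
    \def\EE{\mathbb E}
    \def\PP{\mathbb P}
    \def\UU{\mathcal U}
    \def\HH{\mathcal H}
    \def\geq{\geqslant}
    \def\leq{\leqslant}
    \DeclareMathOperator{\dist}{dist}
    \newtheorem{theorem}{Theorem}
    \newtheorem{lemma}[theorem]{Lemma}
    \newtheorem{proposition}[theorem]{Proposition}
\usepackage[colorlinks, allcolors=blue]{hyperref}

\begin{document}

\title{UrnRoll: \\ The Memory Cost of Recycling Hidden States}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
    Entropy recycling generates exact iid samples with only $\varepsilon$
    fair tosses per sample above Shannon's bound.  For a fixed rational
    distribution, $O(\log(1/\varepsilon))$ bits of memory are known to
    suffice.  Such recyclers must be told the conditional law of the next
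    output.  A program that hides some of its random choices need not know
    that law.

    This paper finds the memory cost of recycling for such programs.  Over a
    fixed alphabet, UrnRoll reproduces any $K$-state sampler, that is, any
    $K$-state hidden Markov process, exactly and within $\varepsilon$ tosses
    per symbol of its entropy.  It keeps $O\bigl(\log\binom{K + \lceil
    1/\varepsilon \rceil}{K}\bigr)$ bits of state between symbols.  Whenever
    $K$ and $1/\varepsilon$ exceed an absolute constant, this is optimal in
    the worst case up to a constant factor.  In particular, for small
    $\varepsilon \geq 2^{-s/2}$, a memory of $s$ bits grows to
    $\Theta(s/\varepsilon)$ bits in the worst case.  The previous lower bound
    was $\Omega(\log(1/\varepsilon))$.  For one explicit family of processes,
    exact recycling needs $\Omega(1/\varepsilon)$ bits, while
    polylogarithmically many suffice if a superpolynomially small error per
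    symbol is allowed.
\end{abstract}

\section{Introduction}

    A program that turns fair coin tosses into random output usually reads
    more entropy than it writes.  For one exact sample of a distribution $D$,
    Knuth and Yao \cite{KY76} brought the excess below $2$ bits.  For a
    stream of iid samples, Shao and Wang's MichelangeRoll \cite{SW25} lowers
    it to $\varepsilon$ per sample by recycling the randomness that the
    output does not reveal.  Its memory is roughly linear in $1/\varepsilon$.
    Draper and Saad reduced the memory to $O(\log(1/\varepsilon))$ for a
    fixed denominator \cite{DS26a} and proved that
    $\Omega(\log(1/\varepsilon))$ is necessary \cite{DS26b}.  With Harris,
    they extended recycling to real probabilities \cite{DHS26}.

    These results make recycling look almost free.  They rely, however, on
    knowing the law of the next output given the earlier ones.  The online
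    algorithm of \cite{DS26a} can follow any process with suitable rational
    conditional laws, but those laws are handed to it, and the memory that
    computes them is not charged.  For a program with hidden variables, the
    conditional law can depend on the whole past \cite{Bla57}, which the
    program has long forgotten.  So the general question has remained:
    \emph{How much memory does it take to stop an arbitrary bounded-memory
    sampler from wasting tosses?}

    We use the state model of \cite{DS26a, DS26b}, with no distributions
    supplied from outside.  A \emph{sampler} has finitely many states, one of
    them initial.  Each state has a binary decision tree, finite or not, that
    halts almost surely.  Each leaf names one output symbol and the next
    state.  The \emph{memory} is $\log(\text{number of states})$, where
    $\log$ is to base $2$.  If the first $t$ symbols $X_1, \dotsc, X_t$ take
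    $C_t$ tosses, the \emph{loss} is
    \[
        \limsup_{t \to \infty} \frac{\EE C_t - H(X_1, \dotsc, X_t)}{t}.
    \]
    Two samplers are \emph{equivalent} if their output sequences have exactly
    the same law.

    \begin{theorem} [main]                                   \label{thm:main}
        Fix a finite output alphabet with at least two symbols.  For $K \geq
        1$ and $0 < \varepsilon \leq 1/2$, let
        \[
            L \coloneqq \lceil 1/\varepsilon \rceil
            \qquad\text{and}\qquad
            \Lambda \coloneqq \log \binom{K + L}{K}.
        \]
        \begin{itemize}
            \item [(A)] Every sampler with $K$ states is equivalent to one
                with $O(\Lambda)$ bits of memory that satisfies $\EE C_t \leq
                H(X_1, \dotsc, X_t) + \varepsilon t + O(\Lambda)$ for all
                $t$.  If the given transition probabilities have a common
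                denominator $m \geq 2$, all the new decision trees fold into
                one finite diagram with $2^{O(\Lambda)} \log m$ nodes.
            \item [(B)] If $K$ and $1/\varepsilon$ exceed an absolute
                constant, there is a sampler with at most $K$ states and
                rational transition probabilities for which every equivalent
                sampler with loss at most $\varepsilon$ has $\Omega(\Lambda)$
                bits of memory.
        \end{itemize}
        The implied constants depend only on the alphabet.
    \end{theorem}

    The lower bound allows unlimited computation between two symbols.  The
    last sentence of (A) shows that, for rational samplers, the upper bound
    does not exploit this freedom: also counting the position inside a tree
    gives $O(\Lambda + \log\log m)$ bits.  As usual for automata, the
    transition table is not charged.

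    The estimates $(a/b)^b \leq \binom ab \leq (ea/b)^b$ give
    \begin{equation}
        \Lambda =
        \begin{cases}
            \Theta\bigl(L \log(1 + K/L)\bigr) & \text{if } L \leq K, \\
            \Theta\bigl(K \log(1 + L/K)\bigr) & \text{if } L \geq K.
        \end{cases}                                           \label{regimes}
    \end{equation}
    For constant $K$, this is the familiar $\log(1/\varepsilon)$.  At
    $\varepsilon = 1/K$, the number of states grows from $K$ to
    $2^{\Theta(K)}$, as it does when an automaton is determinized.  For
    $\varepsilon \geq K^{-1/2}$, the memory is multiplied by
    $\Theta(1/\varepsilon)$.  Thus the linear dependence on $1/\varepsilon$,
    which could be removed from MichelangeRoll, cannot be removed from
    recycling in general.  Table~\ref{tab:known} compares the bounds.

    The work \cite{SW25} suggests that exact simulation costs little more
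    than approximate simulation.  With hidden states, the two can be far
    apart.

    \begin{theorem} [price of exactness]                    \label{thm:exact}
        For every power of two $n \geq 32$, there is a process over three
        symbols, generated by a sampler with $O(n^2)$ states, with the
        following properties.
        \begin{itemize}
            \item [(A)] Every sampler that generates it exactly with loss at
                most $2/n$ has at least $2^{-20} n - 1$ bits of memory.
            \item [(B)] For every integer $1 \leq T \leq n/10$, some sampler
                with $O(T \log n)$ bits of memory has loss at most $2/n$,
                measured against the entropy of the process.  For all $t$,
                its first $t$ symbols are within total variation distance $t
                2^{-T}$ of those of the process.
        \end{itemize}
    \end{theorem}

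    For large $n$, the choice $T = (\log n)^2$ gives $O((\log n)^3)$ bits and
    error $n^{-\log n}$ per symbol.

    Section~\ref{sec:known} reviews recycling for known laws.
    Section~\ref{sec:repair} develops the tool behind the lower bounds, which
    detects lost entropy by pairing pasts with the wrong futures.
    Section~\ref{sec:proof} constructs UrnRoll and the hard processes, and so
    proves Theorem~\ref{thm:main}.  The two parts of Theorem~\ref{thm:exact}
    are proved in Section~\ref{sec:warmup} and Appendix~\ref{app:approx}.

\begin{table}
    \centering
    \caption{
        Memory for exact sampling with loss at most $\varepsilon$.  Here $n$
        is the number of outcomes and $m$ is a common denominator.  The bound
        of \cite{SW25} includes the table that stores the distribution.
    }                                                       \label{tab:known}
    \bigskip
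    \begin{tabular}{ccc}
        \toprule
        Reference & Target & Memory in bits \\
        \midrule
        Knuth--Yao \cite{KY76}, Han--Hoshi \cite{HH97}
        & any process & unbounded \\
        Shao--Wang \cite{SW25}
        & iid & $O((n + 1/\varepsilon) \log(m/\varepsilon))$ \\
        Draper--Saad \cite{DS26a}
        & laws supplied & $O(\log(m/\varepsilon))$ \\
        Draper--Saad \cite{DS26b}
        & iid, worst case & $\Omega(\log(1/\varepsilon))$ \\
        \midrule
        Theorem~\ref{thm:main}
        & $K$ states, worst case
        & $\Theta\bigl(\log\binom{K + \lceil 1/\varepsilon \rceil}{K}\bigr)$
        \\
        \bottomrule
    \end{tabular}
\end{table}

\section{Recyclers and Hidden States}                       \label{sec:known}

\subsection{Samplers as hidden Markov generators}

    Given a sampler with $K$ states, let $T_a(i, j)$ be the probability that
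    state $i$ emits $a$ and moves to state $j$.  These are its
    \emph{transition probabilities}.  For a word $w = a_1 \dotsm a_t$, put
    $T_w \coloneqq T_{a_1} \dotsm T_{a_t}$.  Let the row vector $\pi_0$ be
    the point mass at the initial state, and let $\|\cdot\|$ be the sum of
    coordinates.  The output begins with $w$ with probability $\|\pi_0
    T_w\|$, so it is a hidden Markov process.  Conversely, Knuth--Yao trees
    realize any transition probabilities, so we may describe a sampler by
    these alone.

    In complexity theory, closely related processes are called small-space
    sources.  Trevisan, Vadhan, and Zuckerman \cite{TVZ05} compress
    logspace-samplable sources almost to their entropy in polynomial time,
    with no comparable restriction on the compressor's memory.

\subsection{Recycling when the law is known}

    We need a recycler for explicit distributions with real masses.  The one
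    below is a variant of those in \cite{SW25, DS26a, DHS26}, and we claim no
    novelty for it.

    Let $q, L \geq 2$ be integers and put $Q \coloneqq (32qL)^2$.  Keep a
    pair of integers $(A, M)$, initially $(0, 1)$.  To draw from a
    distribution $D$ with at most $q$ outcomes, do the following.
    \begin{itemize}
        \item While $M < Q$, toss a coin $c$ and replace $(A, M)$ by $(2A +
            c, 2M)$.
        \item Cut $[0, M)$ into intervals of lengths $\lfloor M D(i) \rfloor$
            and a leftover.  If $A$ lies in the $i$th interval, return $i$
            and replace $(A, M)$ by the offset of $A$ in that interval and
            the length of that interval.
        \item If $A$ lies in the leftover, use fresh tosses to return $i$
            with probability proportional to the fractional part of $M D(i)$.
            Reset $(A, M)$ to $(0, 1)$.
    \end{itemize}
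    In the last bullet, any method that takes at most $\log q + 6$ tosses on
    average will do, such as a Knuth--Yao tree.

    \begin{proposition}                                   \label{pro:recycle}
        Suppose that the $j$th draw is from a distribution $D_j$ with at most
        $q$ outcomes that is determined by the earlier outcomes.  Then all
        draws are exact, $M$ stays below $2Q$, and the expected number of
        tosses in the first $J$ draws is at most
        \[
            \sum_{j \leq J} \EE H(D_j) + \frac{J}{4L} + \log(2Q).
        \]
    \end{proposition}

    \begin{proof}
        Each bullet preserves the property that $A$ is uniform in $[0, M)$
        given all outcomes so far and the bullets that returned them.  So $i$
        is returned by the second bullet with probability $p_i \coloneqq
        \lfloor M D(i) \rfloor / M$, and by the third with probability $D(i)
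        - p_i$.  This proves exactness.

        Each toss in the first bullet raises $\log M$ by one.  Up to a total
        of $\log(2Q)$, those tosses can therefore be charged to the decreases
        of $\log M$.  Let $\delta \leq q/Q$ be the probability of the
        leftover.  Since $p_i \log(D(i)/p_i) \leq 2(D(i) - p_i)$, the
        expected decrease in one draw is
        \[
            \sum_i p_i \log\frac1{p_i} + \delta \log M
            \leq H(D) + \delta (2 + \log(2Q)).
        \]
        With the fresh tosses included, the excess over $H(D)$ is at most
        $(q/Q)(\log(2Q) + \log q + 8) \leq q/\sqrt Q < 1/(4L)$.
    \end{proof}

\subsection{An example with a hidden state}              \label{sec:mismatch}

    Pick a secret index $i \in \{1, \dotsc, n\}$ uniformly.  Output a uniform
    $u \in \{0, 1\}^n$ and a separator $\#$.  Then output $v \in \{0, 1\}^n$,
    uniform subject to $v_i \neq u_i$, and another $\#$.  Repeat
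    independently forever.  We call this the \emph{mismatch process}.  Its
    sampler stores $i$, $u_i$, and the position, so it has $O(n^2)$ states.
    With $\dist$ denoting Hamming distance, the law of $(u, v)$ is
    \begin{equation}
        P(u, v) = 4^{-n} \cdot \frac{2 \dist(u, v)}{n}.      \label{mismatch}
    \end{equation}

    Given $(u, v)$, the secret is uniform over about $n/2$ positions.  So it
    seems that almost all of its $\log n$ bits could be reused.  But the
    sampler has forgotten $u$.  For all it knows, $u$ and $v$ differ only at
    $i$, in which case the secret is public and none of it may be reused.
    This event is exponentially rare, but an exact sampler must be correct on
    it too.  The next section turns this observation into an inequality.

\section{Re-pairing to Expose Lost Entropy}                \label{sec:repair}

    All of our hard processes are concatenations of iid \emph{rounds} $U \# V
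    \#$.  The \emph{halves} $U$ and $V$ are words without $\#$, possibly of
    random lengths.  Let $P$ be the law of $(U, V)$, and let $\ell < \infty$
    be the mean length of a round.  Since rounds form a prefix code, $H(P)$
    is finite.

\subsection{Pair each past with a wrong future}

    If two runs are in the same state at the first $\#$ of a round, we can
    swap their second halves.  The next lemma says that such swaps cannot
    lower the expected log-likelihood by much more than the loss per round.
    Its proof uses a potential on states, in the spirit of the state
    information content of \cite{DS26b}, followed by the easy direction of
    Kantorovich duality.

    \begin{lemma}                                          \label{lem:repair}
        Suppose that a sampler with $N$ states generates the process with
        loss at most $\varepsilon > 0$.  Then there is a random variable $S$
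        with at most $N$ values, jointly distributed with $(U, V) \sim P$,
        such that $U$ and $V$ are independent given $S$ and
        \[
            \EE \log P(U, V) - \EE' \log P(U, V) \leq 2 \varepsilon \ell.
        \]
        Here $\EE'$ is the expectation under any law of $(U, S, V)$ that has
        the original $(U, S)$-marginal and the original $(S, V)$-marginal.
    \end{lemma}

    \begin{proof}
        Consider a run from the initial state that reads $c$ tosses and emits
        exactly the complete rounds $R_1, \dotsc, R_j$, where $j \geq 0$.  It
        has probability $2^{-c}$, so exactness gives
        \[
            c + \log P(R_1) + \dotsb + \log P(R_j) \geq 0.
        \]
        Call the last state of such a run a \emph{boundary state}.  For a
        boundary state $s$, let $\phi(s)$ be the infimum of the left side
        over all such runs that end in $s$.  Then $0 \leq \phi < \infty$, and
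        $\phi$ vanishes at the initial state.

        Suppose that a boundary state $s_1$ can emit $u\#$ with $c_1$ tosses
        and arrive at $s$.  Suppose also that $s$ can emit $v\#$ with $c_2$
        tosses and arrive at $s_2$.  Concatenating runs shows that $s_2$ is a
        boundary state and that
        \begin{equation}
            \bigl(\phi(s_1) + c_1\bigr) + \bigl(c_2 - \phi(s_2)\bigr)
            + \log P(u, v) \geq 0.                              \label{slack}
        \end{equation}
        Let $\alpha(u, s)$ be the least possible value of the first bracket
        given $(u, s)$, and let $\beta(s, v)$ be the least possible value of
        the second given $(s, v)$.  The two minimizations are separate, so
        \begin{equation}
            \alpha(u, s) + \beta(s, v) + \log P(u, v) \geq 0     \label{dual}
        \end{equation}
        whenever both are defined.

        Now run the sampler, and let $d_j$ be the left side of \eqref{slack}
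        in round $j$.  Let $J$ be the round that contains the $t$th symbol.
        The potentials telescope, so
        \[
            \EE \sum_{j \leq J} d_j \leq
            \EE[\text{tosses in the first $J$ rounds}]
            - \EE \sum_{j \leq J} \log\frac1{P(R_j)}.
        \]
        The last expectation is the entropy of the stopped sequence $(R_1,
        \dotsc, R_J)$.  It is at least $H(X_1, \dotsc, X_t)$, because that
        sequence determines the first $t$ symbols.

        The number of symbols left in round $J$ after time $t$ is at most the
        greatest length among $t$ iid rounds, which has mean $o(t)$.  The
        trees of the finitely many reachable states have finite expected
        depths, since the loss is finite.  So finishing round $J$ takes
        $o(t)$ tosses on average, and
        \[
            \sum_j \PP\{J \geq j\} \, \EE[d_j \mid J \geq j]
            \leq \varepsilon t + o(t).
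        \]
        By Wald's identity, $\sum_j \PP\{J \geq j\} = \EE J \geq t/\ell$.
        Hence, for large $t$, some $j$ has $\EE[d_j \mid J \geq j] \leq
        2\varepsilon\ell$.

        Condition on $J \geq j$.  Let $(U, V)$ be round $j$, and let $S$ be
        the state after its first $\#$.  The condition concerns only earlier
        rounds, so $(U, V) \sim P$.  The half $V$ is produced from $S$ and
        fresh tosses, so it is independent of $U$ given $S$.  The variables
        $\alpha(U, S)$ and $\beta(S, V)$ are integrable, as they are bounded
        below and are at most the actual brackets in \eqref{slack}.  By
        \eqref{dual} and the equality of marginals,
        \[
            -\EE' \log P
            \leq \EE' \alpha + \EE' \beta
            = \EE \alpha + \EE \beta
            \leq 2\varepsilon\ell - \EE \log P.                      \qedhere
        \]
    \end{proof}

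\subsection{Small memory leaves room to re-pair}

    In our processes, each half consists of a \emph{frame} and some
    \emph{data bits}.  The frame includes the length of the half and
    determines the number of data bits.  Let $W$ be the pair of frames, and
    let $\xi$ and $\eta$ be the data bits of $U$ and $V$.  Let $Z$ be the
    density of $(\xi, \eta)$ given $W$ with respect to the uniform law, so
    that
    \[
        P(u, v) = \PP\{W = w\} \cdot 2^{-|\xi| - |\eta|} \cdot Z(u, v).
    \]
    Here $|\xi|$ is the number of bits in $\xi$.  Note that $\EE \log Z \geq
    0$, since it is an average of relative entropies.

    Given $(W, S)$, the strings $\xi$ and $\eta$ are still independent.  A
    \emph{re-pairing} chooses, for each value of $(W, S)$, some coupling of
    their two conditional laws.  We write $\EE'$ for expectations after
    re-pairing.  The \emph{deficiency} of a law on $\{0, 1\}^n$ is $n$ minus
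    its entropy.  It cannot increase when coordinates are dropped.

    \begin{lemma}                                            \label{lem:data}
        In the setting of Lemma~\ref{lem:repair}, suppose that $Z \leq
        Z_{\max}$.  (A) Every re-pairing satisfies $\EE \log Z - \EE' \log Z
        \leq 2\varepsilon\ell$.  (B) For every value of $W$, the sum of the
        deficiencies of $\xi$ and $\eta$ given $(W, S)$ is at most $\log(N
        Z_{\max})$ on average over $S$.
    \end{lemma}

    \begin{proof}
        A re-pairing preserves the laws of $(U, S)$, $(S, V)$, and $W$.  As
        $\log P - \log Z$ is an integrable function of $W$, (A) follows from
        Lemma~\ref{lem:repair}.  For (B), fix $W$.  Then
        \[
            H(\xi \mid S) + H(\eta \mid S)
            \geq H(\xi, \eta) - \log N
            \geq |\xi| + |\eta| - \log Z_{\max} - \log N.            \qedhere
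        \]
    \end{proof}

    We build re-pairings from Marton's transportation inequality
    \cite{Mar86}: \emph{A law on $\{0, 1\}^n$ with deficiency $a$ can be
    coupled with the uniform law at expected Hamming distance at most
    $\sqrt{na/2}$.}  Gluing two such couplings along the uniform string shows
    that two laws whose deficiencies sum to $a$ have a coupling with
    \begin{equation}
        \text{expected Hamming distance} \leq \sqrt{na}.       \label{marton}
    \end{equation}
    Both bounds are concave in $a$, so they can be applied with an average
    deficiency.

\subsection{The mismatch process is hard to recycle}       \label{sec:warmup}

    \begin{proof} [Proof of Theorem~\ref{thm:exact}(A)]
        Take the mismatch process.  Its frames are trivial and $\ell = 2n +
        2$.  By \eqref{mismatch}, $Z = 2\dist(u, v)/n \leq 2$.
        Lemma~\ref{lem:data}(B) and \eqref{marton} give a re-pairing with
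        $\EE' \dist(U, V) \leq \sqrt{n \log(2N)}$.  With $\varepsilon = 2/n$,
        Lemma~\ref{lem:data}(A) and Jensen's inequality yield
        \[
            9 \geq 2\varepsilon\ell \geq -\EE' \log Z
            \geq -\log\Bigl(2\sqrt{\log(2N)/n}\Bigr).
        \]
        Hence $\log(2N) \geq 2^{-20} n$.
    \end{proof}

\section{Proof of the Main Theorem}                         \label{sec:proof}

    UrnRoll replaces the hidden state by a distribution over hidden states,
    which we call its \emph{belief}.  To keep the set of beliefs finite, it
    occasionally rounds the belief at random, without bias.  Writing beliefs
    as mixtures of grid points is a known device in control theory
    \cite{Lov91}.  Here the rounding costs tosses, so the mixture must also
    have small entropy.

    An \emph{urn} is a distribution $c/\|c\|$, where $c$ is a vector of $K$
    nonnegative integers with $1 \leq \|c\| \leq L$.  In words, it holds at
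    most $L$ balls, each labeled by a hidden state.  The set $\UU$ of urns
    has at most $\binom{K+L}{K} = 2^\Lambda$ members and contains all point
    masses.

    \begin{lemma}                                             \label{lem:urn}
        Every distribution $\mu$ on the $K$ states can be written as
        $\sum_{\pi \in \UU} \kappa_\mu(\pi) \, \pi$, where $\kappa_\mu$ is a
        distribution on $\UU$ with $H(\kappa_\mu) \leq 8\Lambda/L$.
    \end{lemma}

    \begin{proof}
        Suppose first that $\mu$ is supported on at most $\rho L$ states,
        where $\rho \leq 1/2$.  Let $c \coloneqq \lfloor L\mu \rfloor$
        coordinatewise.  Then $\|c\| \geq (1 - \rho) L$, so the urn $\pi
        \coloneqq c/\|c\|$ satisfies $(1 - \rho)\pi \leq c/L \leq \mu$.  Thus
        \[
            \mu = (1 - \rho)\pi + \rho\mu'
        \]
        for a distribution $\mu'$ whose support lies in that of $\mu$.  Peel
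        off $\lceil \log L \rceil$ urns in this way, and split the remainder,
        whose weight is at most $1/L$, into point masses.  The peeling stage
        has a truncated geometric law, and $\log K \leq \Lambda$.  So the
        mixture has entropy at most
        \begin{equation}
            \frac{H(\rho, 1 - \rho)}{1 - \rho} + \frac\Lambda L. \label{peel}
        \end{equation}

        If $2K \leq L$, take $\rho = K/L$.  The first term of \eqref{peel} is
        at most $2\rho \log(e/\rho) \leq 4\rho \log(1 + 1/\rho)$.  This is at
        most $4\Lambda/L$, because $\Lambda \geq K \log(1 + L/K)$.

        If $2K > L$, split the states into at most $1 + 3K/L$ groups of at
        most $\lfloor L/2 \rfloor$ states.  Choose a group according to
        $\mu$, and peel the conditional distribution with $\rho = 1/2$.  The
        entropy is at most
        \[
            \log(1 + 3K/L) + 2 + \Lambda/L
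            \leq 7 \log(1 + K/L) + \Lambda/L.
        \]
        This is at most $8\Lambda/L$, because $\Lambda \geq L \log(1 + K/L)$.
    \end{proof}

    Let $\sigma$ be the size of the alphabet.  UrnRoll is set up as follows.
    \begin{itemize}
        \item Let $B \coloneqq \lceil 16\Lambda \rceil$.
        \item Start with the urn $\pi \coloneqq \pi_0$ and the empty word
            $w$.
        \item Make all draws with the recycler of
            Proposition~\ref{pro:recycle}, using $q \coloneqq \max\{\sigma,
            |\UU|\}$.
    \end{itemize}
    At all times, the belief is $\mu \coloneqq \pi T_w / \|\pi T_w\|$.  Only
    $\pi$ and $w$ are stored.  The following loop runs forever.
    \begin{itemize}
        \item Draw a symbol $a$ with probability $\|\mu T_a\|$ and append it
            to $w$.  This changes the belief to $\mu T_a / \|\mu T_a\|$.
        \item If $w$ now has length $B$, draw a new urn $\pi$ from
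            $\kappa_\mu$, where $\mu$ is the changed belief, and empty $w$.
        \item Output $a$.
    \end{itemize}
    The next three subsections prove part (A) of Theorem~\ref{thm:main}.  The
    last three prove part (B).

\subsection{UrnRoll reproduces the process exactly}

    Let $\mu_t$ be the belief after $t$ iterations.  Rounding preserves the
    mean of the belief, so
    \[
        \EE\bigl[\mathbf 1\{X_{t+1} = a\} \, \mu_{t+1}
        \bigm| \text{draws of the first $t$ iterations}\bigr] = \mu_t T_a.
    \]
    By induction, $\EE[\mathbf 1\{X_1 \dotsm X_t = x\} \, \mu_t] = \pi_0 T_x$
    for every word $x$ of length $t$.  Summing the coordinates gives
    $\PP\{X_1 \dotsm X_t = x\} = \|\pi_0 T_x\|$, as required.

\subsection{UrnRoll loses at most \texorpdfstring{$\varepsilon$}{epsilon}}

    The distribution from which $X_j$ is drawn has expected entropy
    \[
        H(X_j \mid \text{all earlier draws})
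        \leq H(X_j \mid X_1, \dotsc, X_{j-1}).
    \]
    The first $t$ iterations contain at most $t/B$ roundings and at most $2t$
    draws in all.  Proposition~\ref{pro:recycle} and Lemma~\ref{lem:urn} give
    \[
        \EE C_t
        \leq H(X_1, \dotsc, X_t) + \frac tB \cdot \frac{8\Lambda}{L}
            + \frac{2t}{4L} + \log(2Q)
        \leq H(X_1, \dotsc, X_t) + \varepsilon t + \log(2Q).
    \]
    Since $L \leq 2^\Lambda$, we have $\log(2Q) = O(\Lambda)$.

\subsection{The space complexity}

    The state $(\pi, w, A, M)$ takes at most $2^\Lambda \sigma^B (2Q)^2 =
    2^{O(\Lambda)}$ values.

    Suppose now that the matrices $T_a$ have a common denominator $m$.  Every
    belief, and every law of the next symbol, has a common denominator at
    most $Lm^B$.  The weights in Lemma~\ref{lem:urn} have a common
    denominator that divides $L! \, (2L)^{\lceil \log L \rceil}$ times that
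    of $\mu$.  So each leftover distribution in the recycler is given by
    integer weights of $2^{O(\Lambda)} \log m$ bits.

    Sample the leftover with the Fast Loaded Dice Roller \cite{SFRM20}.  For
    $q$ integer weights whose sum has $k$ bits, it is a tree of $O(qk)$ nodes
    with ``goto'' arrows to its root, and it uses at most $\log q + 6$ tosses
    on average.  The rest of a draw is a finite tree with $O(Q)$ nodes.  A
    draw starts from one of $2^{O(\Lambda)}$ configurations, so the whole
    diagram has $2^{O(\Lambda)} \log m$ nodes.  This proves
    Theorem~\ref{thm:main}(A).

\subsection{A hard process with many states}

    The mismatch process falls short of the first line of \eqref{regimes} in
    two ways.  First, against a memory of order $n$, it forces only a
    constant loss per round, whereas we need a loss of order $r$ from
    $2^{O(r)}$ times as many states.  We therefore plant $r$ mismatches along
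    an expander walk, as in derandomized amplification \cite{AKS87, AFWZ95}.
    Second, its position counter multiplies the number of states by $n$.  We
    remove the counter by letting the output move the secret positions around
    a group.  Since left and right multiplications commute, this motion
    preserves the planted walk.

    We use two standard facts.
    \begin{itemize}
        \item There is a constant $d \geq 3$ such that, for every prime $p$,
            the group $\Gamma = \mathrm{SL}_2(\mathbf F_p)$ has a symmetric
            multiset of $d$ generators whose Cayley graph has all nontrivial
            normalized eigenvalues in $[-1/16, 1/16]$.  This follows from
            Selberg's theorem, by which the elementary matrices give a family
            of expanders (see \cite{Lub94}), on taking a fixed power of the
            lazy walk.
        \item On such a graph, $k$ consecutive vertices of a stationary
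            random walk all lie in a given set of density $\delta$ with
            probability at most
            \begin{equation}
                \Bigl(\frac1{16} + \frac{15}{16}\delta\Bigr)^k.   \label{hit}
            \end{equation}
            This is the hitting property of \cite{AKS87}; see
            \cite[Chapter~4]{Vad12} for this form.
    \end{itemize}
    Both facts hold for left as well as right multiplication, since inversion
    is an isomorphism between the two Cayley graphs.

    \begin{proposition}                                    \label{pro:pebble}
        Let $n = p^3 - p$ for a prime $p$, and let $r \geq 1$ be an integer.
        There is a rational sampler with $2d + 1$ symbols and at most
        $n(3d)^r$ states with the following property.  If $0 < \varepsilon <
        r/(128n)$, every equivalent sampler with loss at most $\varepsilon$
        has more than $n/256 - r$ bits of memory.
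    \end{proposition}

    \begin{proof}
        The group $\Gamma$ has order $n$.  A round starts by placing $r$
        secret pebbles at $g_1, \dotsc, g_r \in \Gamma$.  Here $g_1$ is
        uniform, and $g_{j+1}$ is $g_j$ multiplied on the \emph{right} by a
        random generator.  Each pebble has a slot for one bit, initially
        empty.

        At each step, the sampler emits $\#$ and ends the current half with
        probability $1/(32n)$.  Otherwise, it multiplies all pebbles on the
        \emph{left} by one random generator.  It then emits the index of that
        generator together with a data bit, chosen as follows.
        \begin{itemize}
            \item In the first half, the bit is fair.  Every pebble at the
                identity with an empty slot stores it.
            \item In the second half, if the pebbles at the identity hold a
                bit, its complement is emitted and their slots are emptied.
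                Otherwise the bit is fair.
        \end{itemize}
        Pebbles that coincide do so throughout the round, so their slots
        agree.  Left multiplication preserves $g_j^{-1} g_{j+1}$, so the
        pebbles have at most $n d^{r-1}$ configurations.  With the slots, the
        half, and one state that starts a round, there are at most $2 \cdot
        3^r n d^{r-1} + 1 \leq n(3d)^r$ states.  The mean length of a round
        is $\ell = 64n$.

        The frame of a half is its list of generator indices.  The frames are
        independent of $g_1, \dotsc, g_r$.  Let $h_t$ be the product of the
        first $t$ generators emitted in the round, latest on the left.  Say
        that the $t$th data bit has \emph{address} $h_t^{-1}$.  This is where
        a pebble must have started in order to be at the identity at that
        moment.  Call $g \in \Gamma$ \emph{excluded} if it occurs as an
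        address in both halves and the data bits at its first occurrences in
        the two halves are equal.  Let $\delta$ be the fraction of $\Gamma$
        that is not excluded.

        Given the frames and the pebbles, the data bits are uniform subject
        to at most $r$ constraints on disjoint pairs of bits.  These
        constraints say that no $g_j$ is excluded.  Averaging over the
        pebbles and using \eqref{hit}, we get
        \begin{equation}
            Z \leq 2^r
            \qquad\text{and}\qquad
            Z \leq 2^r \Bigl(\frac1{16} + \delta\Bigr)^r.     \label{pebbleZ}
        \end{equation}

        Next we count the addresses that do not occur.  For a uniform $g$,
        the sequence $h_t g$ is a stationary walk.  By \eqref{hit}, it avoids
        the identity during a half with $k$ data bits with probability at
        most $z^k$, where $z \coloneqq 1 - 15/(16n)$.  Each value of $k$ has
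        probability at most $1/(32n)$.  So the expected fraction of addresses
        missing from a given half is at most $1/(32n(1 - z)) = 1/30 < 1/16$.

        Suppose that an equivalent sampler has loss at most $\varepsilon$ and
        $N$ states, where $\log N + r \leq n/256$.  Given $(W, S)$, consider
        the addresses that occur in both halves.  Their first-occurrence bits
        form a substring of $\xi$ and a substring of $\eta$, each of length
        at most $n$, which we index by address.  Couple these two strings by
        \eqref{marton}, and draw the other bits of each half from their
        conditional laws.  By Lemma~\ref{lem:data}(B), the two strings differ
        in at most $\sqrt{n \cdot n/256} = n/16$ places on average.

        Thus $\EE' \delta \leq 3/16$.  By \eqref{pebbleZ} and Jensen's
        inequality,
        \[
            \EE' \log Z
            \leq r \log\Bigl(2\Bigl(\frac1{16} + \frac3{16}\Bigr)\Bigr) = -r.
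        \]
        Since $\EE \log Z \geq 0$, Lemma~\ref{lem:data}(A) gives $r \leq
        128n\varepsilon$, a contradiction.
    \end{proof}

\subsection{A hard process for small losses}

    The second line of \eqref{regimes} needs a different process.  Its
    likelihood will be governed by an inner product of two real vectors in
    dimension $b$, whose digits are spelled out by the two halves.  A sampler
    with much less than $bh$ bits knows little about one of the $h$ leading
    layers of digits.  We re-pair that layer.

    \begin{proposition}                                     \label{pro:digit}
        For every integer $b \geq 1$, there is a rational sampler with three
        symbols and $4b + 2$ states with the following property.  If $h \geq
        1$ is an integer and $0 < \varepsilon < 2^{-18h}/b$, every equivalent
        sampler with loss at most $\varepsilon$ has more than $10^{-8} bh -
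        1$ bits of memory.
    \end{proposition}

    \begin{proof}
        Write data bits as $\pm1$.  Put $\gamma \coloneqq 1/100$, and choose
        a rational $\theta \in (0, 1)$ such that $\lambda \coloneqq \theta^b
        \in [1/200, 1/100]$.  The sampler remembers which half it is in.  It
        also has a register that is either empty or holds a bit and a counter
        modulo $b$.  Each round starts with the register empty.

        At each step, the sampler emits $\#$ and ends the current half with
        probability $1/(2b)$.  Otherwise it emits a data bit, chosen as
        follows.
        \begin{itemize}
            \item In the first half, the bit is fair.  With probability $1 -
                \theta$, the register is overwritten by this bit and counter
                $0$.  Otherwise the counter, if there is one, goes up by one.
            \item In the second half, a register with counter $0$
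                \emph{fires} with probability $1 - \lambda$.  The emitted bit
                then equals the stored one with probability $(1 + \gamma)/2$,
                and the register is emptied.  If nothing fires, the bit is
                fair and the counter, if there is one, goes down by one.
        \end{itemize}
        The frames are just the lengths, and $\ell = 4b$.

        Index $\xi$ backward from the end of the first half, and $\eta$
        forward from the start of the second, both from $0$.  Pad both with
        zeros.  The $k$th \emph{layer} of $\xi$ is $\xi^k \coloneqq
        (\xi_{kb+j})_{0 \leq j < b}$, and likewise for $\eta$.  Define
        \[
            a_k \coloneqq (1 - \lambda)\lambda^k, \qquad
            w_j \coloneqq \frac{(1 - \theta)\theta^j}{1 - \lambda}, \qquad
            \langle F, G \rangle \coloneqq \sum_{j<b} w_j F_j G_j.
        \]
        Both the $a_k$ and the $w_j$ sum to $1$, and $w_j \leq 1/(\lambda b)
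        \leq 200/b$.

        Fix the lengths.  For two existing positions $kb + j$ and $lb + j$,
        the register ends the first half holding $\xi_{kb+j}$ with
        probability $w_j a_k$, and then fires at $\eta_{lb+j}$ with
        probability $a_l$.  In that case the data bits have density $1 +
        \gamma \xi_{kb+j} \eta_{lb+j}$.  If the register never fires, their
        density is $1$.  Therefore
        \[
            Z = 1 + \gamma \langle F, G \rangle \leq 2,
            \qquad\text{where}\quad
            F \coloneqq \sum_k a_k \xi^k
            \quad\text{and}\quad
            G \coloneqq \sum_l a_l \eta^l.
        \]

        Suppose that an equivalent sampler has loss at most $\varepsilon$ and
        $N$ states, where $\log(2N) \leq 10^{-8} bh$.  We re-pair only when
        both halves have at least $bh$ data bits, which happens with
        probability $(1 - 1/(2b))^{2bh} \geq 4^{-h}$.  Fix such lengths.

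        By Lemma~\ref{lem:data}(B) and the chain rule, there is a $k < h$
        such that
        \[
            \bigl(b - H(\xi^k \mid S, \xi^{<k})\bigr)
            + \bigl(b - H(\eta^k \mid S, \eta^{<k})\bigr) \leq 10^{-8} b.
        \]
        Let $\HH \coloneqq (S, \xi^{<k}, \eta^{<k})$.  Given $\HH$, the two
        halves are independent.  Keep the law of $\HH$.  Given $\HH$, couple
        $\xi^k$ with $-\eta^k$ by \eqref{marton}, and draw the remaining bits
        of each half from their conditional laws.  This re-pairing preserves
        the laws of $(\HH, \xi)$ and $(\HH, \eta)$.

        After re-pairing, $\xi^k$ and $-\eta^k$ differ in at most $10^{-4} b$
        places on average.  Each place changes the inner product by at most
        $400/b$.  Before re-pairing, Marton's inequality puts $\xi^k$ within
        the same average distance of a uniform string that is independent of
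        $\eta^k$.  Hence
        \begin{equation}
            \EE' \langle \xi^k, \eta^k \rangle \leq -0.96
            \qquad\text{and}\qquad
            \EE \langle \xi^k, \eta^k \rangle \geq -0.04.        \label{drop}
        \end{equation}

        It remains to isolate the effect of layer $k$ on $\ln Z$.  Write $F =
        F_0 + F_1$, where $F_0$ collects the layers with index below $k$, and
        split $G$ in the same way.  The entries of $F_1$ and $G_1$ are at
        most $\lambda^k$ in absolute value.  With $z_{ij} \coloneqq \gamma
        \langle F_i, G_j \rangle$, we have the identity
        \begin{equation}
            \ln Z = \ln(1 + z_{00} + z_{10}) + \ln(1 + z_{00} + z_{01})
            - \ln(1 + z_{00}) + \ln(1 + y),                     \label{mixed}
        \end{equation}
        where
        \[
            y \coloneqq \frac{z_{11}(1 + z_{00}) - z_{10} z_{01}}
                {(1 + z_{00} + z_{10})(1 + z_{00} + z_{01})}.
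        \]
        The first three terms of \eqref{mixed} are functions of $(\HH, \xi)$,
        $(\HH, \eta)$, and $\HH$, respectively.  So re-pairing does not
        change their expectations.

        Put $\tau \coloneqq \gamma \lambda^{2k}$.  The three factors in
        parentheses in $y$ lie in $[0.99, 1.01]$.  Also $|z_{11}| \leq \tau
        \leq 0.01$ and $|z_{10} z_{01}| \leq 0.01\tau$.  It follows that $|y
        - z_{11}| \leq 0.045\tau$ and $|\ln(1 + y) - y| \leq y^2 \leq
        0.015\tau$.  Moreover,
        \[
            \bigl|z_{11} - \tau \langle \xi^k, \eta^k \rangle\bigr|
            \leq 2\gamma(\lambda^{2k} - a_k^2) \leq 0.04\tau.
        \]
        So $\ln(1 + y)$ is within $0.1\tau$ of $\tau \langle \xi^k, \eta^k
        \rangle$.  By \eqref{drop}, for the fixed lengths, re-pairing lowers
        the mean of $\ln Z$ by at least $0.72\tau$.  It therefore lowers the
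        mean of $\log Z$ by at least $\tau \geq 400 \cdot 200^{-2h}$.

        Averaging over the lengths and applying Lemma~\ref{lem:data}(A), we
        obtain $8b\varepsilon \geq 400 \cdot 400^{-2h}$.  As $400^2 <
        2^{18}$, this contradicts $\varepsilon < 2^{-18h}/b$.
    \end{proof}

\subsection{Wrap up}

    We first prove Theorem~\ref{thm:main}(B) for an alphabet of $2d + 1$
    symbols.  There are three cases.
    \begin{itemize}
        \item Suppose that $K\varepsilon \geq 1$.  Let $r \coloneqq 1 +
            \lfloor \log_{6d}(K\varepsilon) \rfloor$ and $x \coloneqq
            r/(128d\varepsilon)$.  For small $\varepsilon$, Bertrand's
            postulate gives a prime $p$ with $x/8 \leq n \leq x$, where $n =
            p^3 - p$.  Then $\varepsilon < r/(128n)$ and
            \[
                n(3d)^r \leq \frac{(6d)^r}{128d\varepsilon} \leq K.
            \]
            For small $\varepsilon$, Proposition~\ref{pro:pebble} forces more
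            than $n/256 - r = \Omega(r/\varepsilon)$ bits.  This is
            $\Omega(\Lambda)$ by \eqref{regimes}.
        \item Suppose that $2^{-18} < K\varepsilon < 1$.  For large $K$, the
            first case applies with $1/K$ in place of $\varepsilon$.  It
            forces $\Omega(K) = \Omega(\Lambda)$ bits.
        \item Suppose that $K\varepsilon \leq 2^{-18}$.  Let $b \coloneqq
            \lfloor K/6 \rfloor$ and $h \coloneqq \lfloor
            \log(1/(K\varepsilon))/18 \rfloor$.  For large $K$, we have $4b +
            2 \leq K$ and $\varepsilon < 2^{-18h}/b$, and
            Proposition~\ref{pro:digit} forces $\Omega(bh)$ bits.  This is
            $\Omega(\Lambda)$ by \eqref{regimes}.
    \end{itemize}

    To pass to two symbols, and hence to any alphabet, encode each symbol by
    $c$ bits, where $c$ is a constant.  Storing the unfinished codeword
    multiplies the number of states by at most $2^c$.  Conversely, a sampler
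    for the encoded process with loss at most $\varepsilon$ can be run $c$
    steps at a time.  This gives a sampler for the original process with no
    more states and loss at most $c\varepsilon$.  So it suffices to apply the
    bound just proved with $\lfloor K/2^c \rfloor$ and $c\varepsilon$.  By
    \eqref{regimes}, this changes $\Lambda$ by at most a constant factor.
    The proof of Theorem~\ref{thm:main} is complete.

\section{Conclusion}

    Every finite-state sampler can be made to run within $\varepsilon$ of
    Shannon's bound without changing its output law.  In the worst case, and
    up to a constant factor, the memory needed is that of an urn holding
    $1/\varepsilon$ hidden states.  The obstacle is that an exact sampler
    must allow for the least favorable past that is consistent with its
    state.  Theorem~\ref{thm:exact} shows how much can be saved by ignoring
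    such pasts.

    Three questions remain.  What is the leading constant in front of
    $\Lambda$?  What is the worst-case trade-off when a small statistical
    error is allowed?  And when the given sampler is a short program, can the
    transitions of an optimal recycler be computed within the same memory?

\appendix

\section{An Approximate Recycler for the Mismatch Process}
                                                           \label{app:approx}

    We prove Theorem~\ref{thm:exact}(B) by hashing used randomness, following
    Impagliazzo and Zuckerman \cite{IZ89}.  We need the leftover hash lemma
    \cite{ILL89}: \emph{If $I$ has min-entropy at least $k + 2T$, and $G$ is
    an independent random member of a universal family of maps to $k$ bits,
    then $(G, G(I))$ is within total variation distance $2^{-T}$ of $G$
    paired with independent uniform bits.}

    Group the rounds into batches of $T$.  The secret indices of a batch form
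    a string $I$ of $T \log n$ bits.  At the start, the sampler draws and
    stores a random binary Toeplitz matrix $G$ that maps $T \log n$ bits to
    $T(\log n - 4)$ bits.  Such matrices form a universal family.  The first
    batch uses fresh tosses for $I$.  Each later batch uses $G(\text{previous
    } I)$ followed by $4T$ fresh tosses.  The $2n - 1$ free data bits of each
    round are always fresh.

    The sampler stores $G$, $I$, its position in the batch, and one data bit.
    This is $O(T \log n)$ bits.  After the first batch, it spends $2n + 3$
    tosses per round, while \eqref{mismatch} gives $H(P) \geq 2n - 1$.  So
    the loss is at most $4/(2n + 2) < 2/n$.

    To bound the error, suppose that $I$ is uniform and independent of $G$
    and the earlier output.  Then the batch has the correct law.  Given the
    batch, $I$ is uniform over $\prod_{j \leq T} \dist(u_j, v_j)$ values.  By
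    Hoeffding's inequality, a uniform pair has distance below $n/4$ with
    probability at most $e^{-n/8}$.  By \eqref{mismatch}, the same bound
    holds under $P$.

    So $I$ has conditional min-entropy at least $T(\log n - 2)$, except with
    probability at most $T e^{-n/8} \leq T e^{-5T/4} \leq 2^{-T}$.  By the
    leftover hash lemma, replacing $G(I)$ by fresh bits changes the joint law
    of $G$, the output so far, and the next $I$ by at most $2 \cdot 2^{-T}$.
    Make these replacements one batch at a time, starting with the earliest.
    The first $t$ symbols involve at most $t/2$ of them, so the total error
    is at most $t 2^{-T}$.  \qed

\begin{thebibliography}{AFWZ95}

\bibitem[AFWZ95]{AFWZ95}
N.~Alon, U.~Feige, A.~Wigderson, and D.~Zuckerman.
\newblock Derandomized graph products.
\newblock {\em Computational Complexity}, 5(1):60--75, 1995.

\bibitem[AKS87]{AKS87}
M.~Ajtai, J.~Koml\'os, and E.~Szemer\'edi.
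\newblock Deterministic simulation in LOGSPACE.
\newblock In {\em Proceedings of STOC}, pages 132--140, 1987.

\bibitem[Bla57]{Bla57}
D.~Blackwell.
\newblock The entropy of functions of finite-state Markov chains.
\newblock In {\em Transactions of the First Prague Conference on Information
  Theory}, pages 13--20, 1957.

\bibitem[DHS26]{DHS26}
T.~L. Draper, D.~G. Harris, and F.~A. Saad.
\newblock Online random sampling with real probabilities.
\newblock arXiv:2607.13828, 2026.

\bibitem[DS26a]{DS26a}
T.~L. Draper and F.~A. Saad.
\newblock Efficient online random sampling via randomness recycling.
\newblock In {\em Proceedings of SODA}, pages 2473--2511, 2026.

\bibitem[DS26b]{DS26b}
T.~L. Draper and F.~A. Saad.
\newblock Space-entropy lower bounds for random sampling.
\newblock arXiv:2607.14503, 2026.

\bibitem[HH97]{HH97}
T.~S. Han and M.~Hoshi.
\newblock Interval algorithm for random number generation.
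\newblock {\em IEEE Transactions on Information Theory}, 43(2):599--611,
  1997.

\bibitem[ILL89]{ILL89}
R.~Impagliazzo, L.~A. Levin, and M.~Luby.
\newblock Pseudo-random generation from one-way functions.
\newblock In {\em Proceedings of STOC}, pages 12--24, 1989.

\bibitem[IZ89]{IZ89}
R.~Impagliazzo and D.~Zuckerman.
\newblock How to recycle random bits.
\newblock In {\em Proceedings of FOCS}, pages 248--253, 1989.

\bibitem[KY76]{KY76}
D.~E. Knuth and A.~C. Yao.
\newblock The complexity of nonuniform random number generation.
\newblock In {\em Algorithms and Complexity: New Directions and Recent
  Results}. Academic Press, 1976.

\bibitem[Lov91]{Lov91}
W.~S. Lovejoy.
\newblock Computationally feasible bounds for partially observed Markov
  decision processes.
\newblock {\em Operations Research}, 39(1):162--175, 1991.

\bibitem[Lub94]{Lub94}
A.~Lubotzky.
\newblock {\em Discrete Groups, Expanding Graphs and Invariant Measures}.
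\newblock Birkh\"auser, 1994.

\bibitem[Mar86]{Mar86}
K.~Marton.
\newblock A simple proof of the blowing-up lemma.
\newblock {\em IEEE Transactions on Information Theory}, 32(3):445--446,
  1986.

\bibitem[SFRM20]{SFRM20}
F.~A. Saad, C.~E. Freer, M.~C. Rinard, and V.~K. Mansinghka.
\newblock The Fast Loaded Dice Roller: A near-optimal exact sampler for
  discrete probability distributions.
\newblock In {\em Proceedings of AISTATS}, 2020.

\bibitem[SW25]{SW25}
J.-H. Shao and H.-P. Wang.
\newblock MichelangeRoll: Sculpting rational distributions exactly and
  efficiently.
\newblock arXiv preprint, July 2025.

\bibitem[TVZ05]{TVZ05}
L.~Trevisan, S.~Vadhan, and D.~Zuckerman.
\newblock Compression of samplable sources.
\newblock {\em Computational Complexity}, 14(3):186--227, 2005.

\bibitem[Vad12]{Vad12}
S.~P. Vadhan.
\newblock Pseudorandomness.
\newblock {\em Foundations and Trends in Theoretical Computer Science},
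  7(1--3):1--336, 2012.

\end{thebibliography}

\end{document}
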